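# One block outweighs all others in the semidefinite bound for crossing numbers of $K_{m,n}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brosch and Polak block-diagonalized the semidefinite program of De Klerk et al. for the crossing number of $K_{m,n}$. They found by computer that the small block of the partition $(m-2,1,1)$ nearly suffices on its own. We investigate what the other blocks can contribute.

For every $m\ge4$, all other blocks together give a strictly weaker bound than this one block. (For $6\le m\le13$ the proof uses the values computed by Brosch and Polak.) As $m\to\infty$ they reach at most $6/7$ of the Zarankiewicz value, whereas the one block reaches at least $11/12$.

Put $b(\lambda)=\sum_r(r-1)\lambda_r$. Adding all blocks with $b(\lambda)\ge N\ge2$ to any set of blocks raises the optimum by at most $(3+\ln N)^2m^2/(\pi^2N)$. This is asymptotically attained when one starts from no blocks and lets first $m$ and then $N$ grow. Finally, a single partition $\lambda$ gives the value $m^2/b(\lambda)$ up to a factor $O(\ln^2b(\lambda))$, provided $m-\lambda_1\ge3$ and $m\ge200(m-\lambda_1)b(\lambda)$.

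## 1 Introduction

Turán's brick factory problem asks for the crossing number $\mathrm{cr}(K_{m,n})$. Zarankiewicz proposed the answer $z_mz_n$, where
$$z_m:=\lfloor\tfrac14(m-1)^2\rfloor .$$
An algebraic proof was announced by OpenAI in 2026 [9], see also [11]. In the preceding twenty years, the best lower bounds came from semidefinite programming. The smallest of these programs rests on an experimental observation, which is the subject of this paper.

Let $Z_m$ be the set of $m$-cycles in $S_m$, viewed as cyclic orders of $[m]$. Call two cycles adjacent if they differ by a swap of two neighbouring elements, and let $\operatorname{dist}$ be the resulting graph distance. Define
$$Q_{\sigma,\tau}:=\operatorname{dist}(\sigma,\tau^{-1}).$$
This is the least number of crossings in a drawing of $K_{m,2}$ with rotations $\sigma$ and $\tau$, and $Q_{\sigma,\sigma}=z_m$ (Kleitman [6], Woodall [12]). De Klerk et al. [7] proved that $\mathrm{cr}(K_{m,n})\ge\frac12\alpha_mn^2-\frac12z_mn$, where
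$$\alpha_m:=\min\{\langle Q,X\rangle \mid X\in\mathbb R_{\ge0}^{Z_m\times Z_m},\ \langle J,X\rangle=1,\ X\succeq0\}\tag{1}$$
and $J$ is the all-ones matrix. Zarankiewicz's formula corresponds to the value $z_m/2\sim m^2/8$.

The group $G_m=S_m\times\{\pm1\}$ acts on $Z_m$ by conjugation and inversion, and $X$ may be taken $G_m$-invariant. Then $X$ preserves each $S_m$-isotypic component $W_\lambda$ of $\mathbb C^{Z_m}$, for $\lambda\vdash m$. It also preserves the subspaces $W_\lambda^+$ and $W_\lambda^-$ of functions that are even and odd under inversion. These subspaces correspond to the blocks of Brosch and Polak [2].

For a set $\Lambda$ of partitions of $m$, let $\beta_m(\Lambda)$ be the minimum in (1) over symmetric $G_m$-invariant $X$, with the condition $X\succeq0$ weakened to
$$X\succeq0\ \text{ on }W_\lambda\ \text{ for all }\lambda\in\Lambda .$$
Taking all partitions gives $\alpha_m$. Brosch and Polak introduced
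$$\beta_m:=\beta_m(\{\lambda^*\}),\qquad\lambda^*:=(m-2,1,1),$$
which involves one block of order $\lfloor\frac{m-1}2\rfloor$. They computed $\beta_m$ for $m\le13$, and found it close to $\alpha_m$ for $m\le10$. Their experiments leave open whether other blocks take over for larger $m$. We show that they never do, even jointly. Let $\gamma_m:=\beta_m(\{\lambda\vdash m\mid\lambda\ne\lambda^*\})$.

**Theorem 1.1.** *For all $m\ge4$ we have $\gamma_m<\beta_m$. Moreover,*
$$\gamma_m\le\frac17\left(z_m+\binom m2\right)\le\frac67\cdot\frac{m^2}8\qquad\text{and}\qquad\beta_m\ge\frac{11}{12}\cdot\frac{m^2}8-\frac m4-\frac16 .$$

One can also try to improve $\beta_m$ by adding blocks. The possible gain is governed by two statistics:
$$\operatorname{dep}(\lambda):=m-\lambda_1,\qquad b(\lambda):=\sum_r(r-1)\lambda_r=\sum_j\binom{\lambda_j'}2 ,$$
where $\lambda'$ is the conjugate partition. Put $\mathcal D_d:=\{\lambda\vdash m\mid\operatorname{dep}(\lambda)\ge d\}$ and $\mathcal B_N:=\{\lambda\vdash m\mid b(\lambda)\ge N\}$.

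**Theorem 1.2.** *For all $m\ge4$, all sets $\Lambda$ of partitions of $m$, and all integers $d,N\ge2$,*
$$\beta_m(\Lambda\cup\mathcal D_d)-\beta_m(\Lambda)\le\frac{1+\ln d}{4d}\,m^2,\qquad\beta_m(\Lambda\cup\mathcal B_N)-\beta_m(\Lambda)\le\frac{(3+\ln N)^2}{\pi^2N}\,m^2.\tag{2}$$
*Both bounds are asymptotically sharp for $\Lambda=\emptyset$. Namely, $\beta_m(\emptyset)=0$, and as $d,N\to\infty$,*
$$\liminf_{m\to\infty}\frac{\beta_m(\mathcal D_d)}{m^2}\ge(1-o(1))\frac{\ln d}{4d},\qquad\liminf_{m\to\infty}\frac{\beta_m(\mathcal B_N)}{m^2}\ge(1-o(1))\frac{\ln^2N}{\pi^2N}.\tag{3}$$

For an individual partition, the relevant statistic is $b(\lambda)$.

**Theorem 1.3.** *Let $\lambda\vdash m$ satisfy $\operatorname{dep}(\lambda)\ge3$ and $m\ge200\operatorname{dep}(\lambda)\,b(\lambda)$. Then*
$$\frac{m^2}{800\,b(\lambda)}\le\beta_m(\{\lambda\})\le\frac{(3+\ln b(\lambda))^2}{\pi^2\,b(\lambda)}\,m^2 .$$

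The upper bounds come from explicit primal solutions. We represent a cyclic order by $m$ random points on a circle and displace the points at random. Young's rule forces a function in $W_\lambda$ to involve many or large Fourier frequencies, so the displacement almost annihilates it. A small multiple of the identity then restores positive semidefiniteness. The lower bounds come from explicit dual solutions, built from odd functions on $Z_m$ that vary slowly under swaps.

### 1.1 Outline of the paper

Section 2 gives two consequences of the theorems and discusses related work. Section 3 contains the primal solutions. In Section 4 we give a dual solution for $\beta_m$ and finish the proof of Theorem 1.1. Section 5 contains the dual solutions for the other blocks. Throughout, $m\ge4$ and $e(t):=\exp(2\pi it)$.

## 2 Derived bounds

The theorems identify the choices of blocks that yield a positive fraction of the Zarankiewicz value.

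**Corollary 2.1.** *For each $m$, let $\Lambda_m$ be a set of partitions of $m$. Then $\liminf_m\beta_m(\Lambda_m)/m^2>0$ if and only if there is a constant $d$ such that, for all large $m$, the set $\Lambda_m$ contains $\lambda^*$ or a partition $\lambda$ with $3\le\operatorname{dep}(\lambda)\le d$.*

*Proof.* Sufficiency follows from Theorems 1.1 and 1.3, as $\operatorname{dep}(\lambda)\le d$ implies $b(\lambda)\le\binom{d+1}2$.

For necessity, put $\Lambda^0:=\{(m),(m-1,1),(m-2,2)\}$. We show in Section 3.1 that $\beta_m(\Lambda^0)=0$. If the condition fails, then for each $d$ we have $\Lambda_m\subseteq\Lambda^0\cup\mathcal D_d$ for infinitely many $m$. Now apply (2) and let $d\to\infty$. ∎

**Corollary 2.2.** *As $m\to\infty$, we have $\alpha_m\le(\frac{12}{11}+o(1))\beta_m$ and $\gamma_m\le(\frac{72}{77}+o(1))\alpha_m$.*

*Proof.* If $x$ is the uniform distribution on $\{\sigma,\sigma^{-1}\}$, then $X=xx^{\mathsf T}$ shows that $\alpha_m\le z_m/2$. Combine this with $\beta_m\le\alpha_m$ and Theorem 1.1. ∎

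These results measure the strength of the relaxations. They give no new bound on $\mathrm{cr}(K_{m,n})$. The lower bounds $0.83$, $0.8594$ and $0.8878$ on $\lim_n\mathrm{cr}(K_{n,n})/z_n^2$ were derived from $\alpha_7$, $\alpha_9$ and $\beta_{13}$ in [7], [8] and [2]. Balogh et al. [1] obtain $0.96936$ with flag algebras. They also report that Brosch and Pikhurko refined the argument of [2] to reach $0.935$. We know that work only through the account in [1], and we do not offer the constant $11/12$ as a record. Its role here is to bound $\beta_m$ itself, for every $m$.

We are not aware of earlier estimates for $\beta_m(\Lambda)$ with other sets $\Lambda$. The tools have familiar sources. Shifting a spectrum by a multiple of the identity is the device behind Hoffman's eigenvalue bound. Noise operators were transferred from product spaces to $S_m$ by means of couplings in [4, 5]. Lemma 5.2 is a circular variant of an inequality of Diaconis and Graham [3].

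We do not decide whether $\alpha_m-\beta_m=o(m^2)$. In particular, we do not claim that (2) is sharp when $\lambda^*\in\Lambda$.

## 3 Exploiting random motion on the circle

### 3.1 Preliminaries on representation theory

We write $S^\lambda$ for the Specht module and $M^\mu$ for the permutation module. We use two standard facts, see [10].

- By Young's rule, $S^\lambda$ occurs in $M^\mu$ only if $\lambda$ dominates $\mu$, that is, $\lambda_1+\dots+\lambda_r\ge\mu_1+\dots+\mu_r$ for all $r$.
- The module of skew-symmetric $m\times m$ matrices is $\bigwedge^2\mathbb C^m\cong S^{(m-1,1)}\oplus S^{\lambda^*}$.

Brosch and Polak [2, Section 4] showed that $W_{\lambda^*}=W_{\lambda^*}^-$, and that this space consists of $\lfloor\frac{m-1}2\rfloor$ copies of $S^{\lambda^*}$.

**Lemma 3.1.** *We have $W_{(m-1,1)}=0$ and $W_{(m)}^-=W_{(m-2,2)}^-=0$.*

*Proof.* The module $S^{(m-1,1)}$ is generated by a vector fixed by $S_{m-1}$. This group is transitive on $Z_m$, so it fixes only constant functions. The modules $S^{(m)}$ and $S^{(m-2,2)}$ are generated by vectors fixed by the stabilizer of $\{1,2\}$. A function fixed by this group depends only on the circular distance between $1$ and $2$, so it is even. ∎

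Call a symmetric, stochastic, $G_m$-invariant $Z_m\times Z_m$ matrix a *walk*. For a walk $M$, the numbers
$$\operatorname{val}(M):=\sum_\tau M_{\sigma,\tau}Q_{\sigma,\tau},\qquad\operatorname{len}(M):=\sum_\tau M_{\sigma,\tau}\operatorname{dist}(\sigma,\tau)$$
do not depend on $\sigma$. Substituting $M=|Z_m|X$ gives
$$\beta_m(\Lambda)=\min\{\operatorname{val}(M)\mid M\text{ a walk},\ M\succeq0\text{ on }W_\lambda\text{ for all }\lambda\in\Lambda\}.$$

Let $R$ be the permutation matrix of inversion. It is a walk, it commutes with all walks, and it acts as $\pm I$ on $W_\lambda^\pm$. Since $\operatorname{val}(R)=0$, we have $\beta_m(\Lambda)=0$ whenever $W_\lambda^-=0$ for all $\lambda\in\Lambda$. This applies to $\emptyset$ and to $\Lambda^0$.

Inversion preserves distances. Together with the triangle inequality, this gives for all walks $M$ and $P$
$$\operatorname{val}(I)=z_m,\qquad\operatorname{val}(RP)=\operatorname{len}(P),\qquad\operatorname{val}(PMP)\le\operatorname{val}(M)+2\operatorname{len}(P).\tag{4}$$

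### 3.2 Walks from the circle

Let $\mathbb T=\mathbb R/\mathbb Z$. Almost every $\xi\in\mathbb T^m$ has a cyclic order $\operatorname{ord}(\xi)\in Z_m$. We give both spaces the uniform probability measure. Then $v\mapsto v\circ\operatorname{ord}$ is an $S_m$-equivariant isometry from $\mathbb C^{Z_m}$ into $L^2(\mathbb T^m)$.

Let $\hat v(k)$, for $k\in\mathbb Z^m$, be the Fourier coefficients of $v\circ\operatorname{ord}$. Call $k$ a *frequency* of $v$ if $\hat v(k)\ne0$.

**Lemma 3.2.** *Let $k$ be a frequency of $v\in W_\lambda$.*

1. *We have $k_1+\dots+k_m=0$.*
2. *For each $h\ge1$, at least $\sum_{r\ge2h}\lambda_r$ entries of $k$ satisfy $|k_i|\ge h$.*
3. *If $v$ is odd and $\lambda\ne\lambda^*$, then $k$ has at least three nonzero entries.*

*Proof.* Part 1 holds because $\operatorname{ord}$ is invariant under rotating the circle.

The $S_m$-orbit of the function $e(k\cdot\xi)$ spans a copy of $M^\mu$, where $\mu$ lists the multiplicities of the entries of $k$ in decreasing order. Orthogonal projection onto this copy is equivariant and does not annihilate $v\circ\operatorname{ord}$. Hence $\lambda$ dominates $\mu$. So the $2h-1$ integers of absolute value below $h$ account for at most $\lambda_1+\dots+\lambda_{2h-1}$ entries. This proves part 2.

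For part 3, oddness gives $\hat v(-k)=-\hat v(k)$, so $\hat v(0)=0$. A single nonzero entry is excluded by part 1. For $a\ge1$, the matrix $\big(\hat v(a\mathbf e_i-a\mathbf e_j)\big)_{i,j}$ is skew-symmetric and depends equivariantly on $v$. It therefore vanishes unless $\lambda\in\{(m-1,1),\lambda^*\}$, and $W_{(m-1,1)}=0$. ∎

Let $u\in\mathbb R^m$ be a bounded random vector whose distribution is invariant under negation and under permuting coordinates. Let $\xi\in\mathbb T^m$ be uniform and independent of $u$. Define
$$P_{\sigma,\tau}:=\Pr[\operatorname{ord}(\xi+u)=\tau\mid\operatorname{ord}(\xi)=\sigma],\qquad\varphi(k):=\mathbb E\,e(k\cdot u)\in\mathbb R .$$

**Proposition 3.3.** *The matrix $P$ is a walk, and*
$$\langle Pv,v\rangle=\sum_k\varphi(k)|\hat v(k)|^2\ \text{ for all }v,\qquad\operatorname{len}(P)\le\sum_{i<j}\mathbb E|u_i-u_j| .$$

*Proof.* The distribution of $(\xi,\xi+u)$ is invariant under exchanging the two members, permuting coordinates, and negation. So $P$ is a walk. The identity is Parseval's formula for $\mathbb E\big[v(\operatorname{ord}(\xi+u))\,\overline{v(\operatorname{ord}(\xi))}\big]$.

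Now move the points along $\xi+tu$ for $0\le t\le1$. Almost surely no three points meet at once, so each meeting is a swap of neighbours. As $\xi_i-\xi_j$ is uniform, the expected number of meetings of $i$ and $j$, given $u$, equals $|u_i-u_j|$. ∎

Thus bounds on $\varphi(k)$ over the frequencies allowed by Lemma 3.2 are bounds on the eigenvalues of $P$ on $W_\lambda^\pm$.

### 3.3 Omitting the block of $\lambda^*$

**Proposition 3.4.** *We have $\gamma_m\le\frac17\big(z_m+\binom m2\big)$. Moreover, $\gamma_4=\gamma_5=0$ and $\gamma_6\le\frac{17}6$.*

*Proof.* Let the $u_i$ be independent and uniform on $[-\frac14,\frac14]$. Then $\operatorname{len}(P)\le\frac16\binom m2$ and
$$\varphi(k)=\prod_{i:\,k_i\ne0}\frac{\sin(\pi k_i/2)}{\pi k_i/2}.$$
Suppose that $\sum_ik_i=0$.

- If $k$ has at most two nonzero entries, then $\varphi(k)$ is a square.
- If $k$ has exactly three nonzero entries, then one of them is even, so $\varphi(k)=0$.
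- Otherwise $|\varphi(k)|\le(2/\pi)^4<\frac16$.

Hence $P\succeq-\frac16I$ on the whole space. By Lemma 3.2(3), also $P\preceq\frac16I$ on $W_\lambda^-$ for $\lambda\ne\lambda^*$. So the walk $\frac17(I+6RP)$ is feasible for $\gamma_m$, and (4) gives the first bound.

For $m=4,5$, the space of odd functions has dimension $3$ and $12$, respectively. This equals $\dim W_{\lambda^*}=\lfloor\frac{m-1}2\rfloor\binom{m-1}2$. So all other $W_\lambda^-$ vanish, and $\gamma_m=0$.

For $m=6$, let one uniformly chosen coordinate of $u$ be uniform on $[-\frac12,\frac12]$, and let the others be zero. Then $\operatorname{len}(P)\le\frac54$, and $\varphi(k)$ is the fraction of zero entries of $k$. So $P\succeq0$, and $P\preceq\frac12I$ on $W_\lambda^-$ for $\lambda\neq\lambda^*$. The walk $\frac13(I+2RP)$ is therefore feasible, with value at most $\frac13(6+\frac52)=\frac{17}6$. ∎

### 3.4 Adding blocks

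We need two classical Fourier series, valid for $|t|\le\frac12$:
$$\sum_{k\ge1,\ k\text{ odd}}\frac{2(1-\cos2\pi kt)}{\pi^2k^2}=|t|,\qquad\sum_{k\ge1}\frac{1-\cos2\pi kt}{\pi^2k^2}=|t|-t^2.\tag{5}$$
For an integer $L\ge1$, put
$$w_L(\lambda):=\sum_r\lambda_r\min(\lfloor r/2\rfloor,L),\qquad a_L:=\frac2{\pi^2}\sum_{k\ge1,\ k\text{ odd}}\frac{\min(k,L)}{k^2}.$$

**Proposition 3.5.** *Let $w\ge1$ satisfy $L\ln w\le2w$, and let $\Lambda'$ be a set of partitions $\lambda\vdash m$ with $w_L(\lambda)\ge w$. Then for every $\Lambda$,*
$$\beta_m(\Lambda\cup\Lambda')\le\beta_m(\Lambda)+\frac{a_L\ln w+\frac14}{w}\,m^2 .$$

*Proof.* Put $\varepsilon:=\ln w/(2w)$, so that $\varepsilon L\le1$. Choose the $u_i$ independently as follows. With probability $1-\varepsilon L$, set $u_i=0$. Otherwise draw $u_i\in[-\frac12,\frac12]$ from the Fejér kernel, the probability density with Fourier coefficients $\max(1-|k|/L,0)$. Then
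$$\mathbb E\,e(ku_i)=1-\varepsilon\min(|k|,L)\qquad(k\in\mathbb Z).$$
By (5) we have $\mathbb E|u_i|=\varepsilon a_L$, so $\operatorname{len}(P)\le\varepsilon a_Lm^2$.

Let $\lambda\in\Lambda'$, and let $k$ be a frequency of a function in $W_\lambda$. Summing Lemma 3.2(2) over $h=1,\dots,L$ gives $\sum_i\min(|k_i|,L)\ge w_L(\lambda)\ge w$. Hence $0\le\varphi(k)\le\exp(-\varepsilon w)=w^{-1/2}$, and so $P^2\preceq w^{-1}I$ on $W_\lambda$.

Let $M$ be an optimal walk for $\beta_m(\Lambda)$. Then $PMP\succeq0$ on $W_\lambda$ for $\lambda\in\Lambda$. Since $M\succeq-I$, we also have $PMP\succeq-w^{-1}I$ on $W_\lambda$ for $\lambda\in\Lambda'$. So the walk $(PMP+w^{-1}I)/(1+w^{-1})$ is feasible for $\Lambda\cup\Lambda'$. By (4), its value is at most $\beta_m(\Lambda)+2\varepsilon a_Lm^2+z_m/w$. ∎

*Proof of (2).* For the first bound take $L=1$ and $w=d$, and note that $w_1(\lambda)=\operatorname{dep}(\lambda)$ and $a_1=\frac14$.

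For the second bound take $L=\lfloor\sqrt N\rfloor$ and $w=N/2$, so that $L\ln w\le 2w$. Let $\lambda\in\mathcal B_N$. If $\lambda$ has at most $2L+1$ rows, then $w_L(\lambda)\ge b(\lambda)/2\ge w$. Otherwise
$$w_L(\lambda)\ge\sum_{r\le2L+1}\lfloor r/2\rfloor=L(L+1)\ge w .$$
As $\min(t,L)/t^2$ is decreasing,
$$a_L\le\frac2{\pi^2}\Big(1+\frac12\int_1^\infty\frac{\min(t,L)}{t^2}\,dt\Big)=\frac{3+\ln L}{\pi^2}\le\frac{6+\ln N}{2\pi^2}.$$
The bound follows from $(6+\ln N)\ln(N/2)+\pi^2/2\le(3+\ln N)^2$. ∎

## 4 The relaxation $\beta_m$

All our lower bounds use the following form of weak duality.

**Lemma 4.1.** *Let $K(\sigma,\tau)=\operatorname{Re}\sum_jv_j(\sigma)\overline{v_j(\tau)}$ for finitely many $v_j\in\bigoplus_{\lambda\in\Lambda}W_\lambda^-$. If $\operatorname{dist}(\sigma,\tau)+K(\sigma,\tau)\ge t$ for all $\sigma,\tau$, then $\beta_m(\Lambda)\ge t$.*

*Proof.* Replacing $\tau$ by $\tau^{-1}$ gives $Q-K\ge tJ$ entrywise. A feasible $X$ is positive semidefinite on $\bigoplus_{\lambda\in\Lambda}W_\lambda$, so $\langle K,X\rangle\ge0$. Hence $\langle Q,X\rangle\ge t$. ∎

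A *numbering* of $\sigma\in Z_m$ is a bijection $x:[m]\to\mathbb Z/m\mathbb Z$ with $x_{\sigma(i)}=x_i+1$ for all $i$. It is unique up to translation, and $-x$ is a numbering of $\sigma^{-1}$. From now on, $x$ and $y$ denote numberings of $\sigma$ and $\tau$.

Let $g:[0,1]\to\mathbb R$ be the continuous function with $g(0)=\frac12$ that has slope $-2$ on $[\frac38,\frac58]$ and slope $-\frac23$ elsewhere. Then $g(1-t)=-g(t)$. Define an odd function $f$ on $\mathbb Z/m\mathbb Z$ by $f(0):=0$ and $f(a):=g(a/m)$ for $1\le a\le m-1$.

**Proposition 4.2.** *We have*
$$\beta_m\ \ge\ m\sum_{a=1}^{m-1}f(a)^2\ \ge\ \frac{11}{96}m^2-\frac m4-\frac16 .$$

*Proof.* The functions $v_{i,j}(\sigma):=f(x_j-x_i)$ are odd and satisfy $v_{j,i}=-v_{i,j}$. Their span is a quotient of $\bigwedge^2\mathbb C^m$, so it lies in $W_{\lambda^*}$ by Lemma 3.1. Put
$$K(\sigma,\tau):=\sum_{i,j}f(x_j-x_i)f(y_j-y_i).$$
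We claim that one swap in $\tau$ decreases $K(\sigma,\tau)$ by at most $1$. This gives $\operatorname{dist}(\sigma,\tau)+K(\sigma,\tau)\ge K(\sigma,\sigma)=m\sum_af(a)^2$, and Lemma 4.1 yields the first inequality.

Suppose that $i$ and $j$ are swapped, where $y_j=y_i+1$. Let $a\in\{1,\dots,m-1\}$ represent $x_j-x_i$. The decrease equals
$$\Delta=4f(1)f(a)+2\sum_{l\ne i,j}A_lB_l,$$
where
$$A_l:=f(x_l-x_j)-f(x_l-x_i),\qquad B_l:=f(y_l-y_i-1)-f(y_l-y_i).$$

Put $\rho:=\frac2{3m}$, so that $f(1)=\frac12-\rho$. We collect three facts.

- The sum of $A_l$ over all $l\in[m]$ is zero, and $A_i=A_j=-f(a)$. So $\sum_{l\ne i,j}A_l=2f(a)$.
- We have $f(c-1)-f(c)\le2/m$ for every residue $c$. So $A_l\le2a/m$.
- For $l\ne i,j$, the residue $y_l-y_i$ runs through $2,\dots,m-1$. So $B_l\ge\rho$, and $\sum_{l\ne i,j}(B_l-\rho)=2f(1)-(m-2)\rho=\frac13$.

Writing $B_l=\rho+(B_l-\rho)$, we obtain
$$\Delta\le4f(1)f(a)+4\rho f(a)+\frac{4a}{3m}=2f(a)+\frac{4a}{3m}\le1,$$
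because $g(t)\le\frac12-\frac23t$. This proves the claim.

For the second inequality, apply the trapezoidal rule to $G:=g^2$. With $\{\cdot\}$ denoting the fractional part,
$$\frac1m\Big(\frac14+\sum_{a=1}^{m-1}f(a)^2\Big)-\int_0^1G(t)\,dt=\int_0^1\frac{\{mt\}(1-\{mt\})}{2m^2}\,dG'(t).$$
Here $\int_0^1G=\frac{11}{96}$. The measure $dG'$ is nonnegative except for two atoms of mass $-\frac23$, at $\frac38$ and $\frac58$. The integrand lies in $[0,\frac1{8m^2}]$, so the right-hand side is at least $-\frac1{6m^2}$. ∎

*Proof of Theorem 1.1.* The displayed bounds follow from Propositions 3.4 and 4.2. Using $z_m\le(m-1)^2/4$, they give
$$\beta_m-\gamma_m\ge\frac{5m^2-72m-136}{672},$$
which is positive for $m\ge17$. For $m=4,5$ we have $\gamma_m=0<\beta_m$. The remaining cases are in Table 1. ∎

| $m$ | $\gamma_m\le$ | $\beta_m\ge$ |
|---|---|---|
| 6 | 2.834 | 2.951 |
| 7 | 4.286 | 4.310 |
| 8 | 5.715 | 5.828 |
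| 9 | 7.429 | 7.652 |
| 10 | 9.286 | 9.686 |
| 11 | 11.429 | 11.998 |
| 12 | 13.715 | 14.511 |
| 13 | 16.286 | 17.313 |
| 14 | 19.000 | 19.063 |
| 15 | 22.000 | 22.092 |
| 16 | 25.143 | 25.555 |

*Table 1. The upper bounds are from Proposition 3.4. The lower bounds for $m\le13$ are the certified values in [2, Table 2]. For $m=14,15,16$ they are the sums in Proposition 4.2, which equal $\frac{1201}{63}$, $\frac{1193}{54}$ and $\frac{230}9$.*

## 5 Dual solutions for the other blocks

### 5.1 Kernels from trigonometric polynomials

Call a trigonometric polynomial $F(\xi)=\sum_k\hat F(k)e(k\cdot\xi)$ on $\mathbb T^s$ *admissible* if

- $\sum_k|\hat F(k)|^2=1$,
- $F(-\xi)=-F(\xi)$, and
- each of its frequencies $k$ has coordinate sum zero.

Choose integers $h_1,\dots,h_s\ge1$ such that $|k_r|\le h_r$ for all its frequencies, and put $H:=\sum_rh_r$. Assume that $m\ge s$ and $m>2\max_rh_r$. Then the characters occurring in $F$ are orthonormal on the grid $(\frac1m\mathbb Z/\mathbb Z)^s$.

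Each map $\iota:[s]\to[m]$ gives a well-defined odd function on $Z_m$,
$$v_\iota(\sigma):=F(x_{\iota(1)}/m,\dots,x_{\iota(s)}/m).$$
Define
$$\kappa_F(\sigma,\tau):=m^{-s}\operatorname{Re}\sum_\iota v_\iota(\sigma)\overline{v_\iota(\tau)},$$
and let $K_F$ be the same expression with the sum restricted to injective $\iota$. We will apply Lemma 4.1 to multiples of $K_F$, but $\kappa_F$ is easier to estimate.

**Lemma 5.1.** *For all $\sigma,\tau\in Z_m$,*
$$|K_F(\sigma,\tau)-\kappa_F(\sigma,\tau)|\le\frac{3sH}{2m},\qquad\kappa_F(\sigma,\tau)\ge1-\frac{4\pi H}{m^2}\operatorname{dist}(\sigma,\tau).$$

*Proof.* By the Cauchy–Schwarz inequality, $|K_F-\kappa_F|$ is at most $m^{-s}\sum|F(\xi)|^2$, summed over the grid points with two equal coordinates. If all coordinates except $\xi_r$ are fixed, then $|F|^2$ is pointwise at most $2h_r+1\le3h_r$ times its mean over $\xi_r$. So the points with $\xi_r=\xi_{r'}$ contribute at most
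$$\frac{3\min(h_r,h_{r'})}m\le\frac{3(h_r+h_{r'})}{2m}.$$
Summing over $r<r'$ gives the first inequality.

We have $\kappa_F(\sigma,\sigma)=1$. So for the second inequality it suffices to show that one swap in $\tau$ changes $\kappa_F$ by at most $4\pi H/m^2$. Let the swap exchange the values $y_i=c$ and $y_j=c+1$. We make this change in the $s$ arguments of $F$ one at a time.

Consider the $r$-th step. Let $F_a$ be the function of the other $s-1$ grid variables obtained by setting $\xi_r=a/m$. Only the maps with $\iota(r)\in\{i,j\}$ are affected. Up to sign, the change is the real part of
$$\frac1m\big\langle U(F_{x_i}-F_{x_j}),\,U'(F_c-F_{c+1})\big\rangle,$$
where $U$ and $U'$ are unitary maps that relabel the values of the other variables.

A frequency of $F$ is determined by its coordinates other than $k_r$. Hence $\|F_a\|=1$ for all $a$, and
$$\|F_c-F_{c+1}\|^2=\sum_k|\hat F(k)|^2\,|1-e(k_r/m)|^2\le(2\pi h_r/m)^2 .$$
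So the $r$-th step changes $\kappa_F$ by at most $4\pi h_r/m^2$. ∎

### 5.2 A single block

*Proof of Theorem 1.3.* The upper bound follows from (2) with $\Lambda=\emptyset$ and $N=b(\lambda)$.

For the lower bound, let $\lambda$ have $\ell$ rows. Read its cells row by row, from left to right, and call the last three cells *special*. They lie in rows numbered at least $\ell-2$. As $\operatorname{dep}(\lambda)\ge3$, none of them lies in the first row.

Fill each non-special cell of row $r$ with $\pm(r-1)$. Choose the signs greedily, so that the sum $\Sigma$ of these entries satisfies $|\Sigma|<\ell$. Fill the special cells, in order, with
$$\ell,\qquad2\ell,\qquad-3\ell-\Sigma .$$
All entries now sum to zero, and their absolute values increase strictly down the columns. Order the integers as $0,1,-1,2,-2,\dots$ and sort each row. The result is a semistandard tableau $T$.

Index $m$ variables by the cells, and let $C$ be the column stabilizer. Define
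$$F_0(\xi):=\sum_{c\in C}\operatorname{sgn}(c)\sum_{T'\sim T}e\big((cT')\cdot\xi\big),$$
where $T'$ runs over the distinct fillings obtained by rearranging $T$ within its rows. This is the image of a polytabloid under the semistandard homomorphism $\vartheta_T$. Such homomorphisms are nonzero on $S^\lambda$, since they form a basis of $\operatorname{Hom}(S^\lambda,M^\mu)$, where $\mu$ is the content [10, Theorem 2.10.1]. So $F_0$ generates a copy of $S^\lambda$.

Every frequency of $F_0(\xi)$ contains the entry $-3\ell-\Sigma$, and no frequency of $F_0(-\xi)$ does. Hence $F_0(\xi)-F_0(-\xi)\ne0$. Normalizing this difference gives an admissible polynomial $F$ of isotype $\lambda$.

The variables in columns of height one do not occur in $F$, and we discard them. There remain $s=\operatorname{dep}(\lambda)+\lambda_2\le2\operatorname{dep}(\lambda)$ variables. Evaluation at numberings is $S_m$-equivariant, so $v_\iota\in W_\lambda^-$ for every injective $\iota$.

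A variable in a column of height $q\ge2$ receives only entries from the first $q$ rows. If these rows contain no special cell, the entries have absolute value at most $q-1$. Otherwise $q\ge\ell-2$, and they have absolute value less than $4\ell\le4(q+2)\le16(q-1)$. So we may take $h_r=16(q-1)$ for this variable, which gives $H=32\,b(\lambda)$.

The hypothesis on $m$ implies $m>2\max_rh_r$ and $\frac{3sH}{2m}\le0.48$. By Lemma 5.1,
$$\operatorname{dist}(\sigma,\tau)+\frac{m^2}{4\pi H}K_F(\sigma,\tau)\ge\frac{0.52\,m^2}{128\pi\,b(\lambda)}\ge\frac{m^2}{800\,b(\lambda)} .$$
Lemma 4.1 completes the proof. ∎

### 5.3 Verifying that the constants are sharp

The linear estimate in Lemma 5.1 cannot produce the logarithms in (3). We need kernels that decay at most exponentially with the distance, and we obtain them as products of determinants.

Fix $\sigma$ and $\tau$, and write $\operatorname{dist}(\sigma,\tau)=\delta m^2$. Place each label $i$ at $x_i/m\in\mathbb T$ and follow a shortest path to $\tau$. In each swap, slide the two labels past each other by $+\frac1m$ and $-\frac1m$. Let $u_i\in\mathbb R$ be the total displacement of $i$. Then $y_i:=x_i+mu_i$ is a numbering of $\tau$.

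**Lemma 5.2.** *For $0<\eta\le1$,*
$$\frac1m\sum_i|u_i|\le2\delta,\qquad\frac1m\sum_{i:\,|u_i|>\eta}|u_i|\le\delta+\frac{6\delta^2}{\eta^2}.$$

*Proof.* Let $\nu_{ij}$ count the swaps of $i$ and $j$, with sign $+$ if $i$ moves forward and $-$ otherwise. Then $mu_i=\sum_j\nu_{ij}$ and $\sum_{i<j}|\nu_{ij}|\le\delta m^2$. This gives the first inequality.

It follows that $B:=\{i\mid|u_i|>\eta\}$ has at most $2\delta m/\eta$ elements. Lift the motion to $\mathbb R$. Then $\nu_{ij}$ is the signed number of integers passed by the difference of the positions of $i$ and $j$, so $|\nu_{ij}|\le1+|u_i|+|u_j|$. Hence
$$m\sum_{i\in B}|u_i|\le\delta m^2+\sum_{\{i,j\}\subseteq B}|\nu_{ij}|\le\delta m^2+\tfrac12|B|^2+2\delta m|B|\le\Big(\delta+\frac{6\delta^2}{\eta^2}\Big)m^2 .\qquad∎$$

For a nonempty set $S\subseteq[L]$, put $\tilde S:=S\cup\{0\}\cup(-S)$ and
$$D_S(\xi):=\frac1{\sqrt{|\tilde S|!}}\det\big(e(k\xi_r)\big)_{k\in\tilde S,\ 1\le r\le|\tilde S|}.$$
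This polynomial is alternating and has norm one. Its frequencies have sum zero, and $D_S(-\xi)=(-1)^{|S|}D_S(\xi)$.

Let $m>2L$. By the Cauchy–Binet formula, the mean of $D_S(x\circ\iota/m)\,\overline{D_S(y\circ\iota/m)}$ over all maps $\iota$ equals $\det T_S$, where
$$T_S:=\Big(\frac1m\sum_ie\big((kx_i-k'y_i)/m\big)\Big)_{k,k'\in\tilde S}.$$
Put
$$\theta_S:=\operatorname{tr}(I-T_S)=\frac2m\sum_i\sum_{k\in S}(1-\cos2\pi ku_i).$$

**Lemma 5.3.** *The number $\det T_S$ is real and lies in $[-1,1]$. Moreover, $\det T_S\ge1-\theta_S$ and $\theta_S\le8\pi\delta\sum_{k\in S}k$.*

*Proof.* Up to transposition, $T_S$ is the compression of a permutation matrix to a subspace that is closed under complex conjugation. So its eigenvalues lie in the closed unit disc, and the non-real ones come in conjugate pairs.

Each such pair satisfies $1-z\bar z\le(1-z)+(1-\bar z)$. Also, $\prod_jt_j\ge1-\sum_j(1-t_j)$ for all $t_j\in[-1,1]$, by induction from $(1-t)(1-t')\ge0$. Together these give $\det T_S\ge1-\theta_S$. The last inequality follows from $1-\cos t\le|t|$ and Lemma 5.2. ∎

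*Proof of (3).* We treat both bounds at once, in three steps. Let $(c_k)_{k\ge1}$ be one of the following sequences:

- for $\mathcal D_d$, take $c_k=2/(\pi^2k^2)$ for odd $k$, and $c_k=0$ for even $k$;
- for $\mathcal B_N$, take $c_k=1/(\pi^2k^2)$ for all $k$.

Fix $0<\varepsilon<1$, and let $p$ be a large real parameter. All $o(1)$ terms below refer to $p\to\infty$, and are uniform in $m$, $\sigma$ and $\tau$. Put
$$L:=\Big\lfloor\frac{\sqrt p}{\ln p}\Big\rfloor,\qquad n_k:=\lfloor pc_k\rfloor,\qquad S_j:=\{k\in[L]\mid n_k\ge j\}\quad(1\le j\le n_1).$$
Let $F$ be the product of $D_{\{1\}}$ and two copies of each $D_{S_j}$, all in disjoint sets of variables. Then $F$ is admissible, and for large $m$,
$$\kappa_F(\sigma,\tau)=\det T_{\{1\}}\prod_j(\det T_{S_j})^2.\tag{6}$$

*Step 1: the dual inequality.* Put $t:=(1-\varepsilon)\frac{\ln p}{4p}$. We claim that, for large $p$,
$$\delta+\tfrac1{30}\kappa_F(\sigma,\tau)\ge t\qquad\text{for all }\sigma,\tau.\tag{7}$$

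If $\delta\ge\frac1{8\pi}$, this follows from $\kappa_F\ge-1$ and $\frac1{8\pi}>\frac1{30}$. If $t\le\delta<\frac1{8\pi}$, then $\det T_{\{1\}}>0$ by Lemma 5.3. So $\kappa_F\ge0$, and (7) holds again.

Suppose that $\delta<t$. By (5), periodicity and $1-\cos z\le z^2/2$, we have for all real $z$
$$\psi(z):=\sum_{k\le L}c_k(1-\cos2\pi kz)\le\min(|z|,\,4Lz^2).$$
Take $\eta:=(\ln p)^{3/4}/\sqrt p$, so that $t/\eta^2=o(1)$ and $L\eta=o(1)$. Splitting the sum according to whether $|u_i|>\eta$, Lemma 5.2 gives
$$\sum_j\theta_{S_j}\le\frac{2p}m\sum_i\psi(u_i)\le2p\Big(\delta+\frac{6\delta^2}{\eta^2}+8L\eta\delta\Big)\le(2+o(1))\,pt .$$
Moreover, $\theta_S\le8\pi L^2t=o(1)$ for every $S\subseteq[L]$. So Lemma 5.3 gives $\det T_S\ge\exp(-(1+o(1))\theta_S)$. By (6),
$$\kappa_F(\sigma,\tau)\ge(1-o(1))\exp\big(-(4+o(1))pt\big)=p^{-1+\varepsilon-o(1)} .$$
This exceeds $30t$ for large $p$, which proves (7).

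*Step 2: the blocks involved.* For injective $\iota$, the function $v_\iota$ is alternating in disjoint sets of labels, one set for each factor of $F$. Complete their sizes with ones to a partition $\mu\vdash m$. The module generated by $v_\iota$ is a quotient of $M^\mu\otimes\operatorname{sgn}$. So $v_\iota$ has a nonzero component in $W_\lambda$ only if $\lambda'$ dominates $\mu$.

In that case $\lambda'$ has at most as many parts as $\mu$. For the first sequence $(c_k)$, which has sum $\frac14$, we get
$$\operatorname{dep}(\lambda)\ge\sum_j(\mu_j-1)\ge4\sum_{k\le L}n_k=(1-o(1))\,p .$$
For the second sequence, each $S_j$ is an initial interval, so $\binom{2|S_j|+1}2=\sum_{k\in S_j}(4k-1)$. Dominance and convexity give
$$b(\lambda)\ge\sum_j\binom{\mu_j}2\ge2\sum_{k\le L}(4k-1)n_k=\frac{8p}{\pi^2}\ln L-O(p)=\Big(\frac4{\pi^2}-o(1)\Big)p\ln p .$$

*Step 3: conclusion.* Take $p=(1+\varepsilon)d$ in the first case, and $p=(1+\varepsilon)\pi^2N/(4\ln N)$ in the second. For large $d$ and $N$, all partitions found in Step 2 then lie in $\Lambda=\mathcal D_d$ and $\Lambda=\mathcal B_N$, respectively.

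For fixed $p$, Lemma 5.1 shows that $K_F-\kappa_F\to0$ uniformly as $m\to\infty$. Applying Lemma 4.1 to $\frac{m^2}{30}K_F$ and using (7), we find $\liminf_m\beta_m(\Lambda)/m^2\ge t$. In the two cases,
$$t\sim\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{\ln d}{4d}\qquad\text{and}\qquad t\sim\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{\ln^2N}{\pi^2N}.$$
As $\varepsilon$ was arbitrary, (3) follows. This completes the proof of Theorem 1.2. ∎
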